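# On the equivalence of PosSLP and degeneracy of Euclidean Steiner trees in $n$-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the Euclidean Steiner tree problem must decide whether the shortest tree with a given topology degenerates, and which of two topologies is shorter. We prove that, when the dimension is part of the input, deciding degeneracy and comparing two nondegenerate topologies are both polynomial-time Turing equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. The hardness persists at the global optimum: finding the topology of a Steiner minimal tree is PosSLP-hard, even when it is known to be one of two. Unconditionally, a Steiner minimal tree on $p$ points of $\mathbb Z^p$, with coordinates of polynomially many bits, can have an edge of positive length at most $2^{-2^{p/4}}$. The two best topologies can be equally close in length. Along the way, we give a smooth formulation whose conditioning, for a nondegenerate topology, does not depend on the shortest edge.

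## 1 Introduction

An instance of the Euclidean Steiner tree problem (ESTP) consists of $p$ distinct *terminals* in $\mathbb Z^n$, written in binary. We seek a shortest tree connecting them, called a *Steiner minimal tree* (SMT), and we may add *Steiner points* anywhere in $\mathbb R^n$. The problem is NP-hard in the plane [10] and APX-hard in dimension $O(\log p)$ [2].

A *Steiner topology* is an abstract tree in which Steiner nodes have degree 3 and terminals have degree at most 3. It is *full* if all terminals are leaves. Placing the Steiner nodes of a topology $T$ gives a *tree of* $T$, and $L(T)$ is the least length of such a tree. We call $T$ *nondegenerate* if it has a shortest tree with no edge of length zero. An SMT lies in the convex hull of the terminals, has no angle below 120 degrees, and is a possibly degenerate tree of a full topology [11].

In the plane, Melzak's construction [16], as refined in [13], decides degeneracy in polynomial time. The Steiner points lie in $\mathbb Q(\sqrt3)^2$ and have polynomial encoding length (see also [4]), so a nonzero edge is at worst exponentially short. For $n\ge3$, there is in general no solution by radicals [19,18], and Smith's enumeration [19] optimizes each topology numerically. Unsolvability by radicals does not tell us how much accuracy such a method needs.

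The same issue arises for mathematical-optimization formulations. The MINLP formulation MMX of [15] selects a full topology with 0/1 variables $y$. D'Ambrosio, Fampa, Lee and Vigerske [8] identified non-differentiability at degenerate trees as one of two obstacles to solving it. Their smooth relaxation MMX($\lambda$) measures an edge correctly if its length is zero or at least $\lambda$, and strictly underestimates it otherwise. So how short can a nonzero edge be, and how hard is it to tell such an edge from a degenerate one?

The answer involves *PosSLP*: given a straight-line program that computes an integer $Z$ from 1 using $+,-,\times$, decide whether $Z>0$. This problem captures polynomial time with unit-cost exact arithmetic [1]. As far as we know, it has not been placed in the polynomial hierarchy. With $n$ part of the input, we show the following.

- Deciding degeneracy is equivalent to PosSLP, and finding the topology of an SMT is PosSLP-hard (Thm. 9).
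- Edges of SMTs, and gaps between topologies, can be doubly exponentially small (Thm. 10).

The closest result that we know is the PosSLP-hardness of semidefinite feasibility [20]. There, one is free to write constraints. Here, we can only place points, and all gates interact through one tree whose global optimality must be proved.

Several ingredients are borrowed. Combining Newton's method with a separation bound follows [1]. Using very small signals, so that Taylor terms act as gates, appears in [17]. Trees that branch into new orthogonal directions go back to [7], and [6] forces an SMT topology by splitting leaves at small scales. Our gates result from coupling orthogonal trees so that their symmetries cancel the interference. All proofs are in the Appendix.

## 2 Dealing with short edges

### 2.1 Flows

Fix a full topology $T$, and root it at a terminal $0$ with child $o$. The other terminals are its leaves, and $a^v$ is the position of terminal $v$. A Steiner node $v$ has children $v+$ and $v-$. *Edge* $v$ joins $v$ to its parent $\hat v$.

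A *flow* assigns a vector $f^v$ with $\|f^v\|\le1$ to each edge, so that $f^v=f^{v+}+f^{v-}$ at Steiner nodes. For every tree $x$ of $T$,
$$\sum_v\langle f^v,x^v-x^{\hat v}\rangle=\sum_{v\text{ leaf}}\langle f^v,a^v\rangle-\langle f^o,a^0\rangle=:V(f).$$
This is Maxwell's formula [11,14]. It has the following consequence.

**(F)** A tree of length $V(f)$ is shortest. If there is such a tree, then each edge with $\|f^v\|<1$ has length zero in every shortest tree.

In a *unit flow*, all norms equal 1, and so $\langle f^{v+},f^{v-}\rangle=-1/2$. By first-order optimality, the edge directions of a shortest tree without zero edges form a unit flow of value $L(T)$.

**Lem. 1.** *Let $f$ be a unit flow, let $\nu\ge 0$, and let $x,\tilde x$ be trees of $T$ of length at most $\min\{R,V(f)+\nu\}$. Then $\|x^v-\tilde x^v\|\le2^p\sqrt{2R\nu}$ for all $v$. In particular, a nondegenerate topology has a unique shortest tree.*

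### 2.2 A smooth formulation

We use variables $s_v\in\mathbb R$ and $\sigma_v>0$ for each Steiner node, and one more variable $\sigma_0>0$. Let $b^v:=a^v$ at the leaves. At Steiner nodes, let
$$b^v:=\tfrac{1+s_v}2\,b^{v+}+\tfrac{1-s_v}2\,b^{v-},\qquad \Delta^v:=b^{v+}-b^{v-},\qquad m_v:=\tfrac12\sqrt{3+s_v^2}.$$
Let $\Delta^0:=b^o-a^0$ and $m_0:=1$. Similar averages eliminate the interior nodes of a tree with *squared* edge lengths [9,5]. Summing over $0$ and the Steiner nodes, define
$$F(s):=\sum_v m_v\|\Delta^v\|,\qquad G(s,\sigma):=\frac12\sum_v\left(\frac{\|\Delta^v\|^2}{\sigma_v}+m_v^2\sigma_v\right).$$
The function $G$ is rational. If no $\Delta^v$ vanishes, then minimizing $G$ over $\sigma$ gives $F$, at $\sigma_v=\|\Delta^v\|/m_v$. To recover edge lengths from $w=(s,\sigma)$, put
$$r_o:=\sigma_0,\qquad r_{v\pm}:=\sigma_v\tfrac{1\mp s_v}2,\qquad \rho_v:=\sigma_v\tfrac{1-s_v^2}4,\qquad \ell_v(w):=r_v-\rho_v,$$
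with $\rho_v:=0$ at the leaves.

**Thm. 2.** *Let $T$ be full, and let $B$ be the encoding length of the instance.*

1. *If $T$ is nondegenerate, then $G$ has a unique minimizer $w^*$. Moreover, $G(w^*)=L(T)$, and the shortest tree has edge lengths $\ell(w^*)$.*
2. *In that case $|s^*_v|<1$, and the $\sigma_v^*$ and the eigenvalues of $\nabla^2G(w^*)$ lie in $[2^{-\mathrm{poly}(B)},2^{\mathrm{poly}(B)}]$.*
3. *If $\nabla G(w)=0$ and $\ell(w)>0$, then $T$ is nondegenerate and $w=w^*$.*

The bounds in part 2 do not involve the shortest edge. So Newton's method converges quadratically from a point with polynomially many bits, however close the tree is to degenerating.

**Prop. 3.** *In polynomial time with a PosSLP oracle, we can decide whether a Steiner topology $T$ is nondegenerate. If it is, we can also compare $L(T)$ with a given rational number, or with $L(T')$ for another nondegenerate $T'$.*

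## 3 Building hard instances

### 3.1 Cascades

A *cascade* consists of an integer $N\ge3$, a power of two $M$, positive integers $k_0,\dots,k_N\le M$ with $k_0=k_N=1$, and rational matrices $A_1,\dots,A_N$. The matrix $A_j$ is $2M\times k_{j-1}$ and has orthonormal columns. For $\xi\in\mathbb R^{2M}$, let
$$Q_j(\xi):=(\xi_{2i-1}^2-\xi_{2i}^2)_{i=1}^{k_j}.$$
Vectors $\xi^1,\dots,\xi^N$ form a *$\delta$-run* if, for some $C\ge100$ with $0<\delta\le C^{-8}$ and some scalars $\kappa_j\in[1/C,C]$,
$$\|\xi^1-\kappa_0\delta A_1\|\le C\delta^2,\qquad
\|\xi^{j+1}-\kappa_jA_{j+1}Q_j(\xi^j)\|\le\begin{cases}C\|\xi^j\|^3,&j\le N-2,\\ C\delta\|\xi^j\|^2,&j=N-1.\end{cases}$$
The cascade *has sign* $\omega\in\{-1,1\}$ if every $\delta$-run satisfies
$$0<\|\xi^N\|\le\delta^{2^{N-2}},\qquad \omega\,Q_N(\xi^N)\ge\tfrac12\|\xi^N\|^2. \tag{1}$$

**Lem. 4.** *From a straight-line program with value $Z$, we can construct in polynomial time a cascade that has sign $1$ if $Z>0$ and sign $-1$ otherwise. Also, for each $N\ge3$, the cascade with $M=1$ and all $A_j=(1,0)^\top$ has sign $1$.*

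### 3.2 The terminals

Fix a cascade with sign $\omega$. Let $p:=4MN+4$ and $\varepsilon:=2^{-20p}$. We first place $p-1$ terminals.

The full topology $T$ has a *spine* of Steiner nodes $v_1=o,v_2,\dots,v_N$, with $v_j-=v_{j+1}$. The node $q:=v_N-$ is the *probe*, and both of its children are leaves. The node $v_j+$ is the top of *block* $j$, a complete binary tree with $4M$ leaves. The $2M$ lowest Steiner nodes of a block are its *inputs*, and their parents are its *outputs*. Output $i$ has input $2i-1$ as its $+$ child and input $2i$ as its $-$ child.

We give a unit vector $e_v$ to the root and to each Steiner node. Let $X_j\cong\mathbb R^{2M}$ be the span of the input vectors of block $j$. The $e_v$ are distinct coordinate vectors, with two exceptions.

- For $j<N$, the first $k_j$ outputs of block $j$ get the columns of $A_{j+1}$, read as vectors of $X_{j+1}$.
- The probe shares the vector $e$ of the first output of block $N$.

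So the vectors within one block are orthonormal, as are those along any path from the root.

Let $d_v:=\varepsilon^{\mathrm{depth}(v)}$, except that $d_q:=\delta$. Define centers by $c^o:=0$ and $c^{v\pm}:=c^v\pm d_ve_v$. For $\tau\in\{-1,0,1\}$, the terminal set $P_\tau$ has each leaf of a block at its center, and
$$a^0:=-e_0+\delta A_1\quad(A_1\in X_1),\qquad a^{q\pm}:=c^q+(\tau\pm1)\delta e.$$

**Choosing $\delta$.** In statements about this construction, $O(\cdot)$ hides factors of at most $2^{\mathrm{poly}(p)}$, and $\Theta(1)$ denotes a number in $[2^{-\mathrm{poly}(p)},2^{\mathrm{poly}(p)}]$. The polynomials depend on neither $\delta$ nor the cascade. We take $\delta$ to be a power of two that is small enough in terms of these factors, with $\log(1/\delta)$ polynomial in $p$.

**Lem. 5.** *For each $P_\tau$, the topology $T$ is nondegenerate, and its length $L_\tau$ equals $\min F$. At the minimizer, $s_q=O(\sqrt\delta)$ and all other $s_v$ are $O(\delta)$. Also $\sigma_0=1+O(\delta)$, and $\sigma_v=\frac4{\sqrt3}d_v(1+O(\delta))$ at Steiner nodes.*

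### 3.3 Blocks as gates

At the top node of block $j$, write $b-c=\sum_vt_ve_v$, summing over the Steiner nodes of the block. Split $t=(\xi,\eta)$, where $\xi$ contains the input coordinates. Let $\zeta$ be the part of $\eta$ belonging to the first $k_j$ outputs.

**Lem. 6.** *Within a radius $\Theta(1)$ of zero, $t$ can replace the $s$-variables of block $j$. The terms of $F$ belonging to the block sum to a function $E(t)$ with*
$$\begin{aligned}\nabla_\xi E&=\alpha\xi+O(\|\xi\|\|t\|),\\ \nabla_\eta E&=D\eta+O(\|\eta\|\|t\|+\|\xi\|^2),\\ \nabla_\zeta E&=\alpha'\zeta-\gamma Q_j(\xi)+O(\|\eta\|\|t\|+\|\xi\|^3).\end{aligned}$$
*Here $D$ is diagonal, and $\alpha,\alpha',\gamma$ and the diagonal entries of $D$ are $\Theta(1)$. For $j=N$, negating the scalar $\zeta$ changes $E$ by*
$$2\gamma\zeta Q_N(\xi)+O(|\zeta|\|\xi\|^2\|t\|). \tag{2}$$

The disturbance caused by early blocks is far larger than the signal in later ones. But it reaches a later block only through the spine, and there it multiplies all coordinates of the signal by the *same* positive scalar. A cascade tolerates this.

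**Prop. 7.**

1. *For $P_0$, the minimizer satisfies $0<\omega s_q=O(\delta^{2^{N-1}})$.*
2. *We have $0<L_{-\omega}-L_\omega=O(\delta^{2^{N-1}})$.*

### 3.4 Global optimality

We add the last terminal in two ways. With new coordinate vectors $e',e''$, let
$$P^*:=P_0\cup\{a^*\},\qquad a^*:=a^{q+}+\varepsilon\delta(e+e'+e'').$$
The full topology $T^*$ is obtained from $T$ by replacing the leaf $q+$ with a Steiner node adjacent to $a^{q+}$ and $a^*$.

Also let $P^\circ:=P_1\cup P_{-1}$, which has the three probe terminals $c^q$ and $c^q\pm2\delta e$. For $\tau=\pm1$, the Steiner topology $T_\tau$ consists of $T$ on $P_\tau$, together with an edge from $c^q$ to $c^q-2\tau\delta e$.

A *cluster* is the set of terminals below a Steiner node of $T$, where the added terminal counts as lying below $q$. In $P^*$, the pair $\{a^{q+},a^*\}$ is also a cluster.

**Lem. 8.** *In every SMT of $P^*$ or $P^\circ$, each cluster is separated from the other terminals by deleting a single edge.*

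## 4 The complexity of exact solution

**Thm. 9.** *With $n$ part of the input, each of the following is polynomial-time Turing equivalent to PosSLP: deciding whether a Steiner topology is nondegenerate, and deciding which of two nondegenerate Steiner topologies is shorter. Moreover, from a straight-line program with value $Z$, we can construct in polynomial time:*

1. *a set of $p$ terminals and a full topology whose shortest tree is the unique SMT, such that this SMT has $p-2$ Steiner points if $Z>0$, and $p-3$ otherwise;*
2. *a set of terminals and nondegenerate topologies $T_1,T_{-1}$, such that the SMT is unique and has topology $T_1$ if $Z>0$, and $T_{-1}$ otherwise.*

**Thm. 10.** *For each $p\ge16$ divisible by 4, there are two sets of $p$ terminals in $\mathbb Z^p$, with coordinates of $\mathrm{poly}(p)$ bits, such that:*

1. *the unique SMT of the first has an edge with length in $(0,2^{-2^{p/4}}]$;*
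2. *for the second, some full topology $T'$ has $L(T')$ exceeding the SMT length by an amount in $(0,2^{-2^{p/4}}]$.*

**Cor. 11.** *Let $n$ be part of the input.*

1. *Finding an optimal $y$ for MMX is PosSLP-hard.*
2. *Deciding whether the SMT length is at most a given rational number is in $\mathrm{NP}^{\mathrm{PosSLP}}$.*
3. *For the first set of Thm. 10, MMX($\lambda$) and MMX have the same optimal value only if $\lambda\le2^{-2^{p/4}}$.*

For example, if a polynomial-time procedure with access to an exact MILP solver could always find an optimal $y$, then PosSLP would be in $\mathrm P^{\mathrm{NP}}$. Also, by Thm. 10, an optimality tolerance with polynomially many bits does not by itself guarantee that branch-and-bound returns an optimal topology.

## 5 Conclusions

The number of topologies is not the only obstacle to exact solution of the ESTP. In unrestricted dimension, choosing between the last two candidates is already as hard as evaluating the sign of an arithmetic circuit. On the other hand, polynomially many exact arithmetic operations suffice to test any one topology for degeneracy.

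Two questions remain. Our construction uses new dimensions for every block, so it gives no lower bound for fixed $n\ge3$. We also do not prove PosSLP-hardness of comparing the SMT length with a *rational* number, because our instances encode $Z$ only in a difference of two lengths.

## Appendix: Proofs

### Proof of Lem. 1

Each edge vector $g$ of either tree satisfies $\|g\|-\langle f^v,g\rangle\le\nu$. So its component orthogonal to $f^v$ has norm at most $\beta:=\sqrt{2R\nu}$.

Let $h:=x-\tilde x$. The component of $h^v$ orthogonal to $f^{v\pm}$ has norm at most $\|h^{v\pm}\|+2\beta$. Because $\langle f^{v+},f^{v-}\rangle=-1/2$, the squared norms of these two components sum to at least $\|h^v\|^2/2$. Hence $\|h^v\|\le2\max_\pm\|h^{v\pm}\|+4\beta$. The result follows, because $h$ vanishes at the leaves and there are at most $p-2$ levels. □

### Proof of Thm. 2

*Part 1.* Let $x$ be the shortest tree, with directions $f^v$ and lengths $\ell_v$. Put
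$$u^0:=f^o,\qquad u^v:=\tfrac{1-s_v}2f^{v+}-\tfrac{1+s_v}2f^{v-}.$$
For every $s$, we have $\|u^v\|=m_v$ and
$$\langle f^{v+},b^{v+}\rangle+\langle f^{v-},b^{v-}\rangle=\langle f^v,b^v\rangle+\langle u^v,\Delta^v\rangle.$$
Telescoping gives $\sum_v\langle u^v,\Delta^v\rangle=V(f)=L(T)$. Therefore
$$G=L(T)+\sum_v\frac{\|R^v\|^2}{2\sigma_v},\qquad R^v:=\Delta^v-\sigma_vu^v. \tag{3}$$
Define $w^*$ from the leaves upward by
$$r_v=\ell_v+\rho_v,\quad \sigma_v=r_{v+}+r_{v-},\quad s_v=\frac{r_{v-}-r_{v+}}{\sigma_v},\quad \rho_v=\frac{r_{v+}r_{v-}}{\sigma_v},\quad\sigma_0=r_o. \tag{4}$$
Then $\ell(w^*)=\ell$. By induction, $b^v=x^v+\rho_vf^v=x^{\hat v}+r_vf^v$. So $\Delta^v=r_{v+}f^{v+}-r_{v-}f^{v-}$ and $\Delta^0=r_of^o$, which says that all $R^v$ vanish. Because $f^{v+}$ and $f^{v-}$ are independent, the equations $R^v=0$ determine $w$ from the leaves upward. This gives uniqueness.

*Part 2.* By (4), $|s_v^*|<1$ and $\frac12\min_\pm r_{v\pm}\le\rho_v\le\min_\pm r_{v\pm}$. So $r_v\le L(T)$, and $r_v$ is at least $2^{-p}$ times the length of a path from $\hat v$ through $v$ to a leaf. Terminals are at distance at least 1 from each other, so $2^{-p}\le\sigma_v^*\le2L(T)$. This also bounds the Hessian from above.

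By (3), $h^\top\nabla^2G(w^*)h=\sum_v\|DR^vh\|^2/\sigma_v^*$. At a Steiner node,
$$DR^vh=D\Delta^vh-\tfrac12h_{\sigma_v}(f^{v+}-f^{v-})+\tfrac12(s_v^*h_{\sigma_v}+\sigma_v^*h_{s_v})f^v.$$
The vectors $f^{v+}-f^{v-}$ and $f^v$ are orthogonal, with norms $\sqrt3$ and 1, and $\Delta^v$ involves only variables strictly below $v$. Hence
$$|h_{\sigma_v}|+|h_{s_v}|\le2^{\mathrm{poly}(B)}\Big(\|DR^vh\|+\max_{u\text{ below }v}|h_{s_u}|\Big).$$
The same bound holds for $|h_{\sigma_0}|$. Iterating over at most $p$ levels gives $\|h\|\le2^{\mathrm{poly}(B)}\max_v\|DR^vh\|$, as required.

*Part 3.* Let $f^o:=\Delta^0/\sigma_0$ and $f^{v\pm}:=\frac{1\pm s_v}2f^v\pm\Delta^v/\sigma_v$. Then $f^v=f^{v+}+f^{v-}$. By the chain rule, $f^v$ is the gradient, with respect to $b^v$, of the terms of $G$ above $v$. So stationarity says
$$\|\Delta^v\|=m_v\sigma_v,\qquad \langle f^v,\Delta^v\rangle=-\sigma_vs_v/2,$$
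the second equation holding at Steiner nodes. Thus $\|f^o\|=1$, and inductively
$$\|f^{v\pm}\|^2=\tfrac14(1\pm s_v)^2\mp\tfrac12s_v(1\pm s_v)+\tfrac14(3+s_v^2)=1.$$
For $v\ne0$, put $x^v:=b^v-\rho_vf^v$. Substitution gives $b^v-x^{\hat v}=r_vf^v$, and so $x^v-x^{\hat v}=\ell_v(w)f^v$. By (F), $x$ is shortest, and it has no zero edge. Its length is $\sum_v\ell_v(w)=\sum_vm_v^2\sigma_v=G(w)$, so $w=w^*$. □

### Proof of Prop. 3

Splitting at the terminals, we can treat each full component separately. The oracle lets us carry out polynomially many exact rational operations and comparisons, by storing numerators and denominators as programs [1].

We need a separation bound. Suppose that a real number is the only solution of an existential formula of size $S$, built from quadratic polynomials with integer coefficients. By quantifier elimination [3, Ch. 14], it is a root of a nonzero integer polynomial with coefficients of $2^{\mathrm{poly}(S)}$ bits. So it is zero, or at least $2^{-2^{\mathrm{poly}(S)}}$ in absolute value. This applies to the edge lengths of a nondegenerate topology, and to the differences that we wish to test. Indeed, they are defined by $x^v-x^{\hat v}=\ell_vf^v$ with $\ell>0$ and $f$ a unit flow. Call the resulting bound $\beta$. We compute it by repeated squaring.

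By Thm. 2, we can choose $C=2^{\mathrm{poly}(B)}$ so that, if $T$ is nondegenerate, then $\|w^*\|\le C/2$, $\sigma^*\ge2/C$ and $\nabla^2G(w^*)\succeq2I/C$. Let $H=2^{\mathrm{poly}(B)}\ge C$ bound the derivatives of $G$ and $\ell$, up to third order, on $\{\|w\|\le2C,\ \sigma\ge1/(2C)\}$. Call $w$ *good* if
$$\|w\|\le C,\qquad\sigma\ge1/C,\qquad\nabla^2G(w)\succeq I/C,\qquad\|\nabla G(w)\|\le1/(100C^2H).$$
On the ball of radius $1/(2CH)$ about a good point, $\nabla^2G\succeq I/(2C)$. So the ball contains exactly one stationary point $\tilde w$, at distance at most $1/(50CH)$ from its center. The errors of Newton's method satisfy $\epsilon_{k+1}\le CH\epsilon_k^2$. Thus polynomially many steps give $\ell(\tilde w)$ and $G(\tilde w)$ to within $\beta/(10p)$.

If $T$ is nondegenerate, then every point within $1/(100C^2H^2)$ of $w^*$ is good and has $\tilde w=w^*$. We can find such a point in polynomial time. The ellipsoid method [12] gives a tree whose length is within $2^{-\mathrm{poly}(B)}$ of $L(T)$, and by Lem. 1 its edge lengths are close to $\ell(w^*)$. We round them to positive rationals and apply (4), which has Lipschitz constant $2^{\mathrm{poly}(B)}$ there.

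For arbitrary $T$, we run this procedure. We accept if the starting point is good and all computed edge lengths exceed $\beta/2$. A nondegenerate $T$ is accepted. Conversely, acceptance implies $\ell(\tilde w)>0$, so $T$ is nondegenerate by part 3 of Thm. 2. The computed values of $G$, summed over the components, are accurate enough for the comparisons. □

### Proof of Lem. 4

*The program.* Replace $Z$ by $2Z-1$, and let $\omega$ be its sign. With $\Lambda_i:=2^{2^i}$, we have $1\le|Z|\le\Lambda_m$ for some $m$ linear in the program length. The scaled Newton step
$$t\mapsto\frac{t^2+\Lambda_{i-1}^2}{2\Lambda_{i-1}t}$$
preserves signs, and it takes $1\le|t|\le\Lambda_i$ into $1\le|t|\le\Lambda_{i-1}$. So we can extend the program to compute integers $U,W$ with $1\le\omega U/W\le2$, and then $g:=U+W$ and $g':=U-W$. These are not both zero. If $\omega=1$ then $|g|\ge3|g'|$, and otherwise $|g'|\ge3|g|$. Let $g_0=1,g_1,\dots,g_h$ be all the values computed, where we may assume $h\ge4$. Then $|g_i|\le2^{2^h}$.

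*The matrices.* Let $J:=4h$ and $N:=J+h+3$. Define $z^j:=(1)$ for $0\le j\le J$, and
$$z^{J+i}:=(g_0,\dots,g_i)\ \ (1\le i\le h),\qquad z^{N-2}:=(g,g'),\qquad z^{N-1}:=(g^2,g'^2).$$
For $j<N$, let $k_j$ be the number of coordinates of $z^j$. For $j\le J$ and for $j=N$, let $A_j$ consist of the first $k_{j-1}$ columns of the identity matrix.

For $J<j<N$, each coordinate of $z^j$ is a product of two linear forms in $z^{j-1}$. To copy, add or subtract, we use $g_0$ as the second factor. Because $4uv=(u+v)^2-(u-v)^2$, there is an integer matrix $B_j$, with $2k_j$ rows and entries in $[-3,3]$, such that $Q_j(B_jz^{j-1})=4z^j$.

With $c:=5(h+1)$, the integer matrix $c^2I-B_j^\top B_j$ is diagonally dominant. So it is a sum of polynomially many matrices $rr^\top$, where each $r$ has one or two nonzero entries, equal to $\pm1$. Append these rows $r^\top$ to $B_j$, pad with zero rows to a common size $2M$, and divide by $c$. This gives $A_j$. For $j=N-1$, we already have $B_j^\top B_j=4I$, and we use $c=2$ instead.

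Let $u^j:=A_jz^{j-1}/\|z^{j-1}\|$. For $j<N$, the vector $Q_j(u^j)$ is a positive multiple of $z^j$. Call its norm $\chi_j$. For $J<j<N$,
$$\chi_j=\frac{4\|z^j\|}{c^2\|z^{j-1}\|^2}\ge2^{-2^{h+2}}.$$
Also $\chi_{N-1}\ge1/2$ and $\omega Q_N(u^N)\ge80/82$.

*The errors.* In a $\delta$-run, $\|\xi^1\|\le2C\delta$ and $\|\xi^{j+1}\|\le2C\|\xi^j\|^2$. Hence
$$2C\|\xi^j\|\le(4C^2\delta)^{2^{j-1}}\le\delta^{2^{j-2}}.$$
Let $\epsilon_j$ be the distance from $\xi^j/\|\xi^j\|$ to $u^j$. We use two facts. First, $Q_j$ is 2-Lipschitz on the unit sphere. Second, if $\|a-b\|<\|b\|$, then $a\ne0$ and the normalizations of $a$ and $b$ differ by at most $2\|a-b\|/\|b\|$.

We have $\epsilon_1\le2C^2\delta$. If $j\le J$ and $\epsilon_j\le1/4$, then $Q_j(\xi^j/\|\xi^j\|)$ is a *scalar* that is at least $1/2$. So
$$\epsilon_{j+1}\le4C^2\|\xi^j\|\le\delta^{2^{j-3}}\le1/4. \tag{5}$$
For $J<j\le N-2$, we have $\epsilon_{j+1}\le2(2\epsilon_j+C^2\|\xi^j\|)/\chi_j$. Therefore
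$$\epsilon_{N-1}\le\big(6\cdot2^{2^{h+2}}\big)^{h+1}\delta^{2^{4h-3}}<10^{-3}.$$
Finally, $\epsilon_N\le4(2\epsilon_{N-1}+C^2\delta)<1/10$. This gives (1).

For the cascade with $M=1$, (5) applies at every step but the last, where $\epsilon_N\le4C^2\delta$. Again (1) follows. □

### Proof of Lem. 5

At a Steiner node $v\ne q$, the vector $\Delta^v-2d_ve_v$ is a combination of vectors $e_u$ with $u$ strictly below $v$. So it is orthogonal to $e_v$. Likewise $\Delta^0-e_0$ is orthogonal to $e_0$, and $\Delta^q=2\delta e$. Hence no $\Delta^v$ ever vanishes, and
$$F(s)\ge1+\sum_{v\ne0}d_v\sqrt{3+s_v^2}.$$
At $s=0$, the orthogonal parts are $O(\delta)$, so $F(0)\le1+\sqrt3\sum_{v\ne0}d_v+O(\delta^2)$.

Thus $F$ has a minimizer, and it satisfies $d_v(\sqrt{3+s_v^2}-\sqrt3)=O(\delta^2)$. This gives the bounds on $s$, and hence those on $\sigma_v=\|\Delta^v\|/m_v$. The point $(s,\sigma)$ minimizes $G$. Because $d_v\le\varepsilon d_{\hat v}$ at Steiner nodes, all $\ell_v$ are positive. Now apply part 3 of Thm. 2. □

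### Proof of Lem. 6

Let $\pi_v:=1$ at the top of the block, and $\pi_{v\pm}:=\pi_v(1\pm s_v)/2$. Then
$$t_v=\pi_vd_vs_v,\qquad \pi_{v\pm}=\tfrac12(\pi_v\pm t_v/d_v),\qquad b^v-c^v=\frac1{\pi_v}\sum_{u\succeq v}t_ue_u,$$
where $u\succeq v$ ranges over $v$ and the Steiner nodes below it. So the $\pi_v$ are affine in $t$, and $t$ determines $s$ near zero. By orthonormality,
$$E(t)=\sum_v\sqrt{3+\frac{t_v^2}{\pi_v^2d_v^2}}\ \sqrt{d_v^2+\sum_\pm\sum_{u\succeq v\pm}\frac{t_u^2}{4\pi_{v\pm}^2}},$$
where the inner sums are empty for inputs. On a ball of radius $\Theta(1)$, all denominators and radicands are $\Theta(1)$. So the derivatives of $E$ up to fourth order are $O(1)$. Expanding the roots,
$$E(t)=E(0)+\sum_ut_u^2\left(\frac1{2\sqrt3\,d_u\pi_u^2}+\sum_{v\preceq u,\ v\ne\text{top}}\frac{\sqrt3}{8d_{\hat v}\pi_v^2}\right)+O(\|t\|^4).$$

The quadratic part is diagonal, with coefficients $\Theta(1)$ that depend only on depth. The cubic part consists of monomials $t_vt_u^2$ with $u$ strictly below $v$. For an output $v$, the only weights in $E$ that depend on $t_v$ are $\pi_{v\pm}$. So these monomials sum to $-\gamma t_v(t_{v+}^2-t_{v-}^2)$, with the same $\gamma=\Theta(1)$ for all outputs. This gives the formulas for $\nabla_\eta E$ and $\nabla_\zeta E$. The formula for $\nabla_\xi E$ follows because $E$ is even in each input coordinate.

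For (2), let $R(t)$ be the change in $E$ minus $2\gamma\zeta(\xi_1^2-\xi_2^2)$. It vanishes when $\zeta=0$. When $\xi_1=\xi_2=0$, the function $E$ is even in $\zeta$, so $R$ vanishes there too. By evenness, so does its gradient in $(\xi_1,\xi_2)$. Finally, the derivatives $\partial_\zeta\partial_{\xi_a}\partial_{\xi_b}R$, for $a,b\in\{1,2\}$, vanish at $t=0$ and so are $O(\|t\|)$. Integrating them gives (2). □

### Proof of Prop. 7

Fix $\tau$, and work at the minimizer of $F$. We write $t^j,\xi^j,\eta^j,\zeta^j,E_j$, and so on, for the quantities of block $j$. By Lem. 5, $\|t^j\|=O(\delta)$.

*The spine.* Let $b_0:=a^0$, let $b_j$ be the vector $b$ at the top of block $j$, and let $b_{N+1}:=b^q$. Then $b_{N+1}=c^q+\theta e$, where $\theta:=\delta(\tau+s_q)$. With $v_0:=0$, we have $\Delta^{v_i}=\sum_{j\ge i}\phi_{ij}b_j$. The coefficients depend only on the spine variables, and they satisfy $|\phi_{ij}|\le1$ and $\phi_{ii}\phi_{i,i+1}\le-1/3$.

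The gradient of $\sum_{i=0}^Nm_{v_i}\|\Delta^{v_i}\|$ with respect to $b_j$ is $\sum_kK_{jk}b_k$, where
$$K_{jk}:=\sum_i\phi_{ij}\phi_{ik}/\sigma_{v_i}.$$
The matrix $K$ is positive semidefinite, with entries $O(1)$. Each $\sigma_{v_i}$ is within a factor 3 of $\varepsilon^i$, so the term $i=j$ dominates $K_{j,j+1}$. Thus $-K_{j,j+1}=\Theta(1)$.

The vectors of the spine and the root are orthogonal to those of the blocks. Two blocks have nonorthogonal vectors only if they are consecutive. So, with $\zeta^0:=\delta$, $\xi^{N+1}:=\theta$ and $A_{N+1}:=(1)$, stationarity gives
$$\nabla_\xi E_j+K_{jj}\xi^j+K_{j-1,j}A_j\zeta^{j-1}=0, \tag{6}$$
$$\nabla_\eta E_j+K_{jj}\eta^j+K_{j,j+1}\big(A_{j+1}^\top\xi^{j+1},0\big)=0, \tag{7}$$
$$s_q/\sqrt{3+s_q^2}+K_{N+1,N+1}\theta+K_{N,N+1}\zeta^N=0. \tag{8}$$
The last term of (7) occupies the coordinates of $\zeta^j$.

*The inputs form a run.* For $j=1$, (6) gives $\xi^1=\Theta(1)\delta A_1+O(\delta^2)$.

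Now let $1\le j<N$. By Lem. 6, equation (6) for block $j+1$ gives first $\|\xi^{j+1}\|=O(\|\zeta^j\|)$, and then
$$\xi^{j+1}=\mu A_{j+1}\zeta^j+O(\|\eta^j\|\|t^{j+1}\|),\qquad \mu:=\frac{-K_{j,j+1}}{\alpha_{j+1}+K_{j+1,j+1}}=\Theta(1). \tag{9}$$
Substitute this in (7), using $A_{j+1}^\top A_{j+1}=I$. The coefficient of $\zeta^j$ becomes the scalar
$$\alpha_j'+K_{jj}-\frac{K_{j,j+1}^2}{\alpha_{j+1}+K_{j+1,j+1}}\ \ge\ \alpha'_j,$$
where the inequality holds because $K\succeq0$. The other coordinates of $\eta^j$ also have coefficients $\Theta(1)$. Hence $\|\eta^j\|=O(\|\xi^j\|^2+\delta\|\eta^j\|)$. It follows that $\|\eta^j\|$ and $\|\xi^{j+1}\|$ are $O(\|\xi^j\|^2)$, and that $\|t^j\|=O(\|\xi^j\|)$.

The $\zeta$-part of (7), combined with (9), now gives
$$\xi^{j+1}=\Theta(1)A_{j+1}Q_j(\xi^j)+O\big(\|\xi^j\|^3+\|\xi^j\|^2\|t^{j+1}\|\big).$$
For $j\le N-2$, we have $\|t^{j+1}\|=O(\|\xi^{j+1}\|)=O(\|\xi^j\|^2)$. For $j=N-1$, we use $\|t^N\|=O(\delta)$. So the inputs form a $\delta$-run, and (1) holds for each $\tau$.

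*Part 1.* For $\tau=0$, we have $\theta=\delta s_q$, and (8) gives $s_q=\Theta(1)\zeta^N$. The last term of (7) for $j=N$ is then $O(\delta\|\eta^N\|)$. As before, $\|\eta^N\|=O(\|\xi^N\|^2)$ and
$$\zeta^N=\Theta(1)Q_N(\xi^N)+O(\delta\|\xi^N\|^2).$$
Now apply (1).

*Part 2.* For $\tau=\pm1$, (7) gives $\zeta^N=\Theta(1)\theta+O(\delta^2)$. So $\zeta^N$ is nonzero and has sign $\tau$.

Negate $\tau$, $s_q$ and $\zeta^N$, keeping the other block coordinates and the spine variables fixed. This reflects $b_N$ and $b_{N+1}$ in the hyperplane $e^\perp$, which contains all other $b_j$. So the root, spine and probe terms are unchanged. We obtain a value of $F$ for $P_{-\tau}$ that differs from $L_\tau$ by (2). By (1), this difference has sign $\tau\omega$ and is $O(\delta^{2^{N-1}})$. Taking $\tau=-\omega$ gives $L_\omega<L_{-\omega}$. Taking $\tau=\omega$ gives the upper bound. □

### Proof of Lem. 8

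Let $a$ be a terminal of the cluster, and let $u$ be the node immediately above the cluster (for the pair, $u=q$). The cluster has diameter at most $r:=4\varepsilon d_u$.

Suppose that the path from the cluster to an outside terminal $a'$ has highest node $v$. Then $a'-a$ is within $4\varepsilon d_v$ of $\pm2d_ve_v$, or of $-e_0$ if $v=0$. The sign depends only on $v$ and the cluster. In particular, $\|a'-a\|\ge r/(8\varepsilon)$.

These signed vectors are pairwise orthogonal, so they generate an orthant. For any $x$ in the convex hull of the terminals, $x-a$ is within $r+4\varepsilon\sqrt p\,\|\tilde x\|$ of some $\tilde x$ in this orthant. Hence any two points of the hull at distance at least $2000pr$ from $a$ subtend an angle of at most 92 degrees at $a$.

Now take an SMT, and let $S$ be its smallest subtree containing the cluster. No edge of $S$ is longer than $r$, since otherwise we could exchange it for a segment between two terminals of the cluster. So $S$ lies within $2pr$ of $a$, and it contains no other terminal. It remains to show that only one edge leaves $S$.

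Suppose that two do. They start edge-disjoint paths to outside terminals. Consider the $p$ open shells about $a$ between the radii $2pr\cdot1000^i$, for $0\le i\le p$. All of these radii are less than $r/(8\varepsilon)$. There are at most $p-2$ Steiner points, so some shell, with radii $\varrho$ and $1000\varrho$, contains no vertex. Each of the two paths crosses it along a segment.

Delete the two segments, saving at least $1998\varrho$. Join their inner ends to $a$, at cost $2\varrho$. Connect their outer ends and $a$ by a three-terminal SMT, at cost at most $2000\varrho\sin(46^\circ+30^\circ)<1941\varrho$. The resulting network is connected and shorter, a contradiction. □

### Proof of Thm. 9

Prop. 3 reduces both problems to PosSLP, and parts 1 and 2 give the converse reductions. Take the cascade of Lem. 4. The sets $P^*$ and $P^\circ$ are rational and can be constructed in polynomial time. We clear denominators at the end.

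*Part 1.* A full topology is determined by the splits of the terminals that its edges induce. So, by Lem. 8, every SMT of $P^*$ is a shortest tree of $T^*$.

Let $\bar x$ be the shortest tree of $T$ for $P_0$, together with the segment from $a^{q+}$ to $a^*$. It is a tree of $T^*$ with one zero edge. Let $f:=f^{q+}$, $g:=(e+e'+e'')/\sqrt3$ and $s:=s_q$. By (3), $2\delta e=\sigma_qu^q$, so $e=u^q/m_q$. Because $f$ is orthogonal to $e'$ and $e''$,
$$\langle f,g\rangle=\frac{3-s}{2\sqrt3\sqrt{3+s^2}}=\frac12-\frac s6+O(s^2). \tag{10}$$

If $\omega=-1$, then $s<0$ by Prop. 7, and so $\|f-g\|<1$. Extend the flow of $T$ by sending $g$ to $a^*$ and $f-g$ to $a^{q+}$. Its value is the length of $\bar x$. By (F), the edge to $a^{q+}$ is zero in every shortest tree. So, by Lem. 1 for $T$, the unique SMT is $\bar x$. It has $p-3$ Steiner points.

If $\omega=1$, then $s>0$, and the two nonzero edges of $\bar x$ at $a^{q+}$ meet at less than 120 degrees. Moving the new Steiner point shortens $\bar x$. But $\bar x$ is best among the trees in which the edge to $a^{q+}$ is zero. So this edge is positive in every shortest tree.

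By (10), there is a unit vector $\tilde g=g+O(s)$ with $\langle f,\tilde g\rangle=1/2$. Using $\tilde g$ in place of $g$ gives a unit flow whose value is the length of $\bar x$ minus $O(s^2)$. By Lem. 1, every shortest tree is within $O(s)=O(\delta^4)$ of $\bar x$. The nonzero edges of $\bar x$ have length at least $\varepsilon\delta$, so they remain positive. Thus $T^*$ is nondegenerate, and the SMT is unique and has $p-2$ Steiner points. Its edge to $a^{q+}$ has length $O(s)$.

*Part 2.* By Lem. 5, $T_\tau$ is nondegenerate, and $L(T_\tau)=L_\tau+2\delta$. By Lem. 8, only three full topologies can give an SMT of $P^\circ$. They differ in which two probe terminals are siblings.

Suppose that $c^q$ and $c^q-2\tau\delta e$ are siblings. In the shortest tree of $T$ for $P_\tau$, the direction $f$ of the edge into $c^q$ satisfies $\langle f,-\tau e\rangle=\sqrt3/2+O(\sqrt\delta)>1/2$, again because $e=u^q/m_q$. The argument with (F) from part 1 shows that the shortest tree of $T_\tau$ is the unique shortest tree of this full topology.

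Suppose instead that the two outer terminals are siblings. Replace the path between them by the straight segment, which passes through $c^q$. The network stays connected and is no longer than before. At $c^q$, it has two opposite edges and at least one more, so some angle is at most 90 degrees. Hence it can be shortened, and this topology gives no SMT.

By Prop. 7, the unique SMT therefore has topology $T_\omega$. □

### Proof of Thm. 10

Use the second cascade of Lem. 4, with $N=p/4-1$. The sets $P^*$ and $P^\circ$ use at most $3N+4\le p$ coordinates. By Prop. 7 and the proof of Thm. 9, the edge to $a^{q+}$ and the gap $L_{-1}-L_1$ are both positive and $O(\delta^{2^{N-1}})$. Scaling by $1/(\varepsilon\delta)$ makes the terminals integral. Both quantities are then at most $\delta^{2^{N-1}-2}\le2^{-2^{N+1}}$. □

### Proof of Cor. 11

Contracting the zero edges of an optimal solution of MMX gives an SMT. The topology $T_\tau$ has an edge separating $\{c^q,c^q-2\tau\delta e\}$ from the other terminals, and no tree has this split for both values of $\tau$. So an optimal $y$ for $P^\circ$ reveals $\omega$, which proves part 1.

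For part 2, guess the topology of an SMT, which is nondegenerate, and apply Prop. 3.

For part 3, suppose that $\lambda$ exceeds the length of the short edge. Then MMX($\lambda$) strictly underestimates that edge and overestimates none [8, Thm. 1 and its proof]. So its optimal value is less than the SMT length. □
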